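\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\ex}{\boldsymbol{a}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{An arithmetic formula for the order of phase-type distributions with nearly dominant complex poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
O'Cinneide's characterization theorem excludes densities with complex poles on the vertical line through the dominant pole. We determine how many phases are needed when these poles are moved a small distance $\delta$ to the left. We assume that the poles on the line are simple, that the density is bounded below by a positive multiple of its dominant exponential, and that the amplitude of the oscillation avoids finitely many values. Let $\omega$ be the vector of basic frequencies. If the oscillation does not split into nonnegative parts with fewer independent frequencies, the minimal order is, within constant factors, the least index of an integer lattice whose Voronoi cell contains $\omega/(2\delta)$. If the best splitting needs $s$ frequencies per part, the order is $\delta^{-2s/(s+1)+o(1)}$ for almost all $\omega$ and for all algebraic $\omega$. An explicit family with seven poles has order comparable to $\delta^{-4/3}$, whereas the spectral bounds give $\delta^{-1}$ and monocyclic representations need at least a constant times $\delta^{-3/2}$ phases.
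\end{abstract}

\section{Introduction}

By O'Cinneide's theorem \cite{OC90}, a matrix exponential density is of phase type (PH) exactly when it is positive on $(0,\infty)$ and has a single pole of maximal real part. Several constructive proofs are known \cite{Maier,HT,Per1,Per2}. They leave open how many phases are really needed, a question discussed in \cite{OC91,OC99,CM}.

Suppose that a fixed number of complex poles lie at horizontal distance $\delta$ from the dominant one. The Dmitriev--Dynkin inequality \cite{DD,OC91} then forces $c/\delta$ phases. Baumann and Linnhoff-Popien \cite{BL} recently showed that the costs of different eigenvalues add up, which again gives a multiple of $1/\delta$. For the densities considered here, the steepest increase property \cite{OC99,Yao} gives no more than $O(1/\delta)$ either. In the other direction, the feedback-Erlang blocks of Mocanu and Commault \cite{MC} place all the poles in a Markovian generator of size $O(1/\delta)$. The initial vector, however, may have negative entries. Horv\'ath and Telek \cite{HT} remove them in a separate step, by adding a long Erlang tail.

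In this paper we show that the nonnegativity of the initial vector can cost a higher power of $1/\delta$, and that this cost is arithmetic in nature. We consider densities that are bounded below by a positive multiple of their dominant exponential and whose dominant and nearly dominant poles are simple. We also exclude finitely many amplitudes. When the oscillation cannot be split into nonnegative parts with fewer independent frequencies, we find the minimal order up to constant factors for every frequency vector (Theorem \ref{thm:main}). Without the last assumption we find its exponent for almost all and for all algebraic frequency vectors (Theorem \ref{thm:exp}). The exponents that occur there are $1,\frac43,\frac32,\frac85,\dots$. The upper bounds come from exact representations built on random walks on finite abelian groups. The lower bounds hold for all representations, with arbitrary transition graphs and additional eigenvalues. For an oscillation that does not split and has two or more badly approximable frequencies, the monocyclic form of \cite{MC,HT} misses the optimum by a power of $1/\delta$ (Theorem \ref{thm:mono}).

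Some of our tools are borrowed. Step 2 below is the Erlang tail of \cite{HT}, in the operator form of \cite{Per1}, which goes back to \cite{Maier}. Step 4 adapts the quadratic variation argument of Aldous and Shepp \cite{AS}. Reduced lattice bases were used to build nonnegative difference schemes in \cite{FM}, and the geometry of numbers was applied to linear flows on tori in \cite{Bou}.

\section{Preliminaries}

We write $\ee(t)=e^{2\pi\ii t}$ and $\T^r=\R^r/\Z^r$, and $|\cdot|$ is the Euclidean norm. A \emph{polynomial} is a real trigonometric polynomial $Q(\theta)=\sum_{k\in\Z^r}\hat Q(k)\ee(k\cdot\theta)$. We put $\|Q\|_A=\sum_k|\hat Q(k)|$ and $I_R=\Z^r\cap[-R,R]^r$. For a measure $\nu$ on $\T^r$, $\hat\nu(k)=\int\ee(-k\cdot\theta)\dd\nu$. The letters $c,C$ denote positive constants that never depend on $\delta$, and $F\asymp G$ means $cG\le F\le CG$.

\begin{definition}
The \emph{order} $\ord g$ of a function $g$ on $[0,\infty)$ is the least $n$ such that $g(x)=\av e^{\A x}\ex$, where the row $\av$, the column $\ex$ and the off-diagonal entries of the $n\times n$ matrix $\A$ are nonnegative.
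\end{definition}

\begin{lemma}\label{lem:ord}
We have $\ord(g_1+g_2)\le\ord g_1+\ord g_2$ and $\ord(g_1g_2)\le\ord g_1\ord g_2$. For $c,t>0$ and real $b$, the functions $g(x)$ and $ce^{bx}g(tx)$ have the same order. If $g$ is a probability density, then $\ord g$ is the least number of phases in a PH representation of $g$.
\end{lemma}

\begin{proof}
The first claims follow by using direct sums, Kronecker sums and $t\A+b\mathbf I$. For the last one, delete the states that lie on no path from the support of $\av$ to the support of $\ex$. Then $\av e^{\A}$ and $e^{\A}\ex$ are strictly positive, so $g(x+2)=(\av e^{\A})e^{\A x}(e^{\A}\ex)$ shows that $e^{\A x}$ is integrable. The diagonal matrix $\mathbf V$ formed from $-\A^{-1}\ex=\int_0^\infty e^{\A x}\ex\dd x$ has positive diagonal. Hence $(\av\mathbf V,\mathbf V^{-1}\A\mathbf V)$ is a PH representation of $g$, with exit vector $\mathbf V^{-1}\ex$.
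\end{proof}

\begin{theorem}[\cite{OC90}]\label{thm:oc}
A matrix exponential density has finite order if and only if it is positive on $(0,\infty)$ and its Laplace transform has a single pole of maximal real part.
\end{theorem}

Take a matrix exponential density that violates the second condition and whose poles of maximal real part are simple. Choose a basis $2\pi\omega_1,\dots,2\pi\omega_r$ of the additive group generated by their imaginary parts. The density is then a multiple of
\[
e^{-\lambda x}g_0(x),\qquad g_0(x)=P(\omega x)+h(x).
\]
Here $\lambda>0$, the coordinates of $\omega\in\R^r$ are linearly independent over $\mathbb Q$, $P$ is a nonconstant polynomial on $\T^r$ with mean $1$, and $h$ is an exponential polynomial whose exponents have negative real parts. \emph{Throughout the paper we fix such data and assume that $\inf_{x\ge0}g_0(x)>0$.} By Kronecker's theorem this implies $P>0$ on $\T^r$.

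For a polynomial $Q$ with mean $q$, let $Q^{(t)}=q+e^{-t}(Q-q)$. Moving the offending poles by $\delta$ to the left gives
\begin{equation}\label{eq:family}
f_\delta(x)=c_\delta e^{-\lambda x}g_\delta(x),\qquad g_\delta(x)=P^{(\delta x)}(\omega x)+h(x),
\end{equation}
where $c_\delta$ is the normalizing constant. We have $P^{(t)}\ge\min P$, $h(x)\to0$ at infinity, and $g_\delta\to g_0$ uniformly on bounded intervals. So for small $\delta>0$ the density $f_\delta$ is positive, and it is PH by Theorem \ref{thm:oc}. Its order is described by one invariant of $P$ and one of $\omega/\delta$.

\begin{definition}
The \emph{dimension} of a polynomial $Q$ is the dimension of the span of $\{k:\hat Q(k)\ne0\}$. The \emph{rank} $s(P)$ is the least $s$ such that $P$ is a finite sum of nonnegative polynomials of dimension at most $s$. We call $P$ \emph{regular} if $s(P+t)=s(P)$ for all real $t$ near $0$.
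\end{definition}

The function $t\mapsto s(P+t)$ is nonincreasing, with values in $\{1,\dots,r\}$. Thus, among the positive polynomials $1+a(P-1)$ with $a>0$, at most $r-1$ are not regular. Small perturbations of a constant have rank at most one, because of the identity
\begin{equation}\label{eq:small}
\eps+E=\Big(\eps+\hat E(0)-\sum_{k\ne0}|\hat E(k)|\Big)+\sum_{k\ne0}\Big(|\hat E(k)|+\Re\big(\hat E(k)\ee(k\cdot\theta)\big)\Big),
\end{equation}
in which all terms are nonnegative when $\|E\|_A\le\eps$.

\begin{definition}
A sublattice $\Gamma\subset\Z^r$ of finite index is \emph{admissible} for $u\in\R^r$ if
\[
|k\cdot u|\le|k|^2\qquad\text{for all }k\in\Gamma,
\]
that is, if $u/2$ lies in the Voronoi cell of $\Gamma$. The least index of an admissible lattice is denoted by $N(u)$.
\end{definition}

The lattice $M\Z^r$ is admissible for positive integers $M\ge|u|$, so $N(u)$ is finite. For $r=1$ we have $N(u)=\max(1,\lceil|u|\rceil)$.

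\begin{theorem}\label{thm:main}
If $P$ is regular and $s(P)=r$, then
\[
\ord f_\delta\asymp N(\omega/\delta)\qquad\text{as }\delta\to0.
\]
\end{theorem}

Call $\xi\in\R^s$ \emph{typical} if $\inf_{k\in\Z^s\setminus\{0\}}|k|^{s-1+\eps}|k\cdot\xi|>0$ for every $\eps>0$, and \emph{badly approximable} if this holds for $\eps=0$. Let $\Omega$ be the set of $\omega\in\R^r$ such that $\B\omega$ is typical for every integer matrix $\B$ with linearly independent rows. By the Borel--Cantelli lemma, $\Omega$ has full measure. Schmidt \cite{Sch} proved that every vector of real algebraic numbers that are linearly independent over $\mathbb Q$ is typical. Hence $\Omega$ contains all nonzero multiples of such vectors.

\begin{theorem}\label{thm:exp}
Let $P$ be regular and $s=s(P)$. If $\omega\in\Omega$, then
\[
\ord f_\delta=\delta^{-2s/(s+1)+o(1)}\qquad\text{as }\delta\to0.
\]
If $s=1$, or if $s=r$ and $\omega$ is badly approximable, then $\ord f_\delta\asymp\delta^{-2s/(s+1)}$.
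\end{theorem}

A \emph{feedback-Erlang block} $(b,\sigma,z)$ consists of $b$ consecutive phases of rate $\sigma$, after which the chain returns to the first of them with probability $z<1$. A PH representation is \emph{monocyclic} if it consists of such blocks in series, with an arbitrary initial distribution \cite{MC}. The procedure of \cite{HT}, applied to $f_\delta$, returns a representation of this kind.

\begin{theorem}\label{thm:mono}
Let $P$ be regular, $s(P)=r\ge2$, and let $\omega$ be badly approximable. For small $\delta$, every monocyclic representation of $f_\delta$ has at least $c\,\delta^{-(2-1/r)}$ phases.
\end{theorem}

Note that $2-1/r>2r/(r+1)$ for $r\ge2$. Appendix \ref{app:unequal} extends Theorems \ref{thm:main} and \ref{thm:mono} to poles that approach the line at different speeds. The following properties of $N$ are proved in Appendix \ref{app:lattice}.

\begin{lemma}\label{lem:N}
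Let $u,\xi\in\R^r$.
\begin{enumerate}
\item[a)] We have $N(u)\ge c_r|u|$, and $N(tu)\le\lceil t\rceil^rN(u)$ for $t>0$. If $\B$ is a nonsingular integer matrix, then $N(u)\le C_{\B}N(\B u)$.
\item[b)] As $H\to\infty$, $N(H\xi)=H^{2r/(r+1)+o(1)}$ if $\xi$ is typical, and $N(H\xi)\asymp H^{2r/(r+1)}$ if $\xi$ is badly approximable.
\item[c)] If $\xi=(1,\zeta)$, then $N(H\xi)\asymp H\min\{q\in\Z_{>0}:\operatorname{dist}(q\zeta,\Z)\le q^2/H\}$ as $H\to\infty$.
\end{enumerate}
\end{lemma}

\section{Procedure and proof}

\subsection{Sketch of the argument}

Steps 1 and 2 construct a representation. Steps 3 to 5 bound the size of an arbitrary representation from below.
\begin{itemize}
\item Step 1. An admissible lattice gives a random walk on a finite subgroup of $\T^r$ that follows the flow $x\mapsto ux$. A correction of the rates makes the relevant eigenvalues exact.
\item Step 2. A bounded number of Erlang phases absorbs the term $h$.
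\item Step 3. If $P$ has rank $s$, every representing chain spends a long time in states from which the remaining lifetime is correlated with $s$ independent frequencies at once.
\item Step 4. The arguments of these correlations map the states to points of a torus. The occupation times then form a measure that is almost invariant under the flow.
\item Step 5. An almost invariant measure has at least $cN(u)$ atoms.
\end{itemize}

\subsection{Step 1: A random walk on the torus}

We use Hermite's theorem \cite{Cas}: a lattice $\Gamma\subset\R^r$ has a \emph{reduced} basis $k_1,\dots,k_r$, which means that $\prod_j|k_j|\le C_r\det\Gamma$. By Cramer's rule and Hadamard's inequality, the dual basis $v_1,\dots,v_r$ satisfies $|v_j|\le C_r/|k_j|$.

\begin{lemma}\label{lem:walk}
Let $Q\ge0$ be a polynomial on $\T^r$ with frequencies in $I_R$. For every $u\in\R^r$, the function $x\mapsto Q^{(x)}(ux)$ has order at most $C(r,R)N(u)$.
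\end{lemma}

\begin{proof}
Let $\Gamma$ be admissible with index $N(u)$. Choose a reduced basis, with signs such that $k_j\cdot u\ge0$. For an integer $M>2R$, let $G\subset\T^r$ be the group generated by the vectors $v_j/M$. It has $M^rN(u)$ elements. The character $\ee(k\cdot\theta)$ is trivial on $G$ only if $k\in M\Gamma$, so the characters with $k\in I_R$ are distinct on $G$.

Consider the walk on $G$ that makes the step $v_j/M$ at rate $Mk_j\cdot u$. Since $\sum_j(k_j\cdot u)v_j=u$, the eigenvalue of its generator on $\ee(k\cdot\theta)$ is
\[
\sum_jM(k_j\cdot u)\big(\ee(k\cdot v_j/M)-1\big)=2\pi\ii\,k\cdot u+\rho_k,
\]
where
\[
|\rho_k|\le\frac{2\pi^2|k|^2}{M}\sum_j|k_j|^2|v_j|^2\le\frac{C_r|k|^2}{M}.
\]
Fix $M=M(r,R)$ so large that $\sum_{k\in I_R}|\rho_k|\le1$. Then
\[
w(\theta)=1-\sum_{k\in I_R\setminus\{0\}}\rho_k\,\ee(-k\cdot\theta)
\]
is real and nonnegative. For every $v\in G$, add a step $v$ at rate $w(v)/|G|$. By the orthogonality of characters, this adds $-\rho_k-1$ to the eigenvalue of each $k\in I_R\setminus\{0\}$, which becomes $2\pi\ii\,k\cdot u-1$. The resulting walk $Z$, started at $0$, therefore satisfies $\E\,Q(Z_x)=Q^{(x)}(ux)$. Take the values of $Q$ on $G$ as the column $\ex$.
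\end{proof}

\subsection{Step 2: Erlang phases for the transient term}

\begin{lemma}\label{lem:upper}
Suppose that $P(\theta)-\eps=\sum_iQ_i(\B_i\theta)$ for some $\eps>0$, where the sum is finite, the $Q_i$ are nonnegative polynomials, and the $\B_i$ are integer matrices with linearly independent rows. Then, for small $\delta$,
\[
\ord f_\delta\le C\Big(\frac1\delta+\sum_iN(\B_i\omega/\delta)\Big).
\]
\end{lemma}

\begin{proof}
For $\mu>0$ let $\D g=g+g'/\mu$. We have
\begin{equation}\label{eq:erlang}
g(x)=g(0)e^{-\mu x}+\int_0^x\mu e^{-\mu y}\,\D g(x-y)\dd y .
\end{equation}
If $g(0)\ge0$, one extra initial state turns a representation of $\D g$ into one of $g$. Hence $\ord g\le m+\ord\D^mg$ whenever $\D^lg(0)\ge0$ for all $l<m$.

Choose $\tau>0$ with $|h|\le\eps/8$ on $[\tau,\infty)$, and let $\mu=m/\tau$. On a finite dimensional space of functions that is closed under differentiation, the difference between $\D^l$ and the shift by $l/\mu$ tends to $0$ as $m\to\infty$, uniformly in $l\le m$. This follows from the bound $\|e^{\mathbf H}-(\mathbf I+\mathbf H/l)^l\|\le\|\mathbf H\|^2e^{\|\mathbf H\|}/(2l)$ of \cite{HT}. So we can fix $m$ such that, for $\delta=0$,
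\[
\D^lg_\delta(0)>0\quad(l<m),\qquad\sup_{x\ge0}|\D^mh(x)|\le\eps/4,\qquad\|E_\delta\|_A<\eps/2,
\]
where $E_\delta$ is the polynomial with mean $0$ and
\[
\hat E_\delta(k)=\hat P(k)\Big[\Big(1+\frac{2\pi\ii\,k\cdot\omega-\delta}{\mu}\Big)^m-\ee(\tau k\cdot\omega)\Big],\qquad k\ne0 .
\]
By continuity, the three conditions persist for small $\delta$. Now
\[
\D^mg_\delta(x)=\sum_iQ_i^{(\delta x)}\big(\B_i\omega(x+\tau)\big)+\Big(\frac\eps2+E_\delta\Big)^{(\delta x)}(\omega x)+\Big(\frac\eps2+\D^mh(x)\Big).
\]
Lemma \ref{lem:walk}, applied to translates of the $Q_i$ after a change of time scale, bounds the order of the first term by $C\sum_iN(\B_i\omega/\delta)$. By \eqref{eq:small} and the case $r=1$ of the same lemma, the second term has order at most $C/\delta$. The third does not depend on $\delta$, and its product with $e^{-x}$ has finite order by Theorem \ref{thm:oc}.
\end{proof}

\subsection{Step 3: States that carry several frequencies}

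In this step $s\ge1$ is an integer with $s(P+\eps)\ge s$ for some $\eps>0$. Given $R$ and $\beta$, call a probability measure $\nu$ on $\T^r$ \emph{rich} if $|\hat\nu(k)|\ge\beta$ for $s$ linearly independent vectors $k\in I_R$.

\begin{lemma}\label{lem:rich}
There are $R\ge1$ and $\beta\in(0,1)$ with the following property. If $\nu=\sum_ap_a\nu_a$ is a finite mixture of probability measures, and $|\hat\nu(k)-\hat P(k)|\le\beta$ for all $k\in I_R$, then the rich $\nu_a$ have total weight at least $2\beta$.
\end{lemma}

\begin{proof}
Decreasing $\eps$, we may assume $\eps<\min(1,\|P-1\|_A)$. Let $F\ge0$ be the Fej\'er kernel with frequencies in $I_R$, where $R$ is so large that $\|P-P*F\|_A\le\eps/2$. Put $J=|I_R|$ and $\beta=\eps/(8J)$.

If $\nu_a$ is not rich, the vectors $k\in I_R$ with $|\hat\nu_a(k)|\ge\beta$ span a space $W$ of dimension less than $s$. Let $Q_a$ be the part of $\nu_a*F$ with frequencies in $W$. It is the average of the translates of $\nu_a*F$ over the subtorus determined by $W^\perp$, so $Q_a\ge0$. Also $\|\nu_a*F-Q_a\|_A\le J\beta$. If $\nu_a$ is rich, put $Q_a=0$ and note that $\|\nu_a*F\|_A\le J$.

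Suppose that the rich measures have weight less than $2\beta$. Then $E=P-\sum_ap_aQ_a$ satisfies
\[
\|E\|_A\le\eps/2+J\beta+J\beta+2J\beta=\eps .
\]
If $s=1$, the $Q_a$ are constant, so $\|P-1\|_A\le\eps$. If $s\ge2$, then \eqref{eq:small} gives $s(P+\eps)\le s-1$. Both are contradictions.
\end{proof}

Fix these $R$ and $\beta$. Put $u=\omega/\delta$, and let $X$ have density proportional to $e^{-\kappa x}g_\delta(x/\delta)$, where $\kappa>0$. By Lemma \ref{lem:ord}, $X$ has a PH representation with $\ord f_\delta$ phases. As $\delta\to0$ we have $|k\cdot u|\to\infty$ for every $k\ne0$, and $\int_0^\infty|h(x/\delta)|\dd x\to0$. Termwise integration gives
\[
\E\,\ee(-k\cdot uX)\to\frac{\kappa}{\kappa+1}\hat P(k),\qquad k\ne0 .
\]
For fixed $\kappa$, the density of $X$ is bounded uniformly in small $\delta$. So we can fix a large $\kappa$ and then a small $t_0>0$ such that, for all small $\delta$,
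\begin{equation}\label{eq:X}
|\E\,\ee(-k\cdot uX)-\hat P(k)|\le\beta\quad(k\in I_R),\qquad\Pr(X\le t_0)\le\beta .
\end{equation}
We write $\E_i$ for the expectation when the chain starts in state $i$.

\begin{lemma}\label{lem:states}
Let $m_0=\beta t_0/|I_R|^s$. For small $\delta$ and every PH representation of $X$, there is an $s\times r$ matrix $\B$ of rank $s$, with rows in $I_R$, such that the expected time spent in the transient states $i$ with
\[
|\E_i\,\ee((\B u)_lX)|\ge\beta,\qquad l=1,\dots,s,
\]
is at least $m_0$.
\end{lemma}

\begin{proof}
Let $\nu_i$ be the law of $uX$ modulo $\Z^r$ when the chain starts in $i$. Fix $t\le t_0$ and condition on the state at time $t$. This writes the law of $uX$ as a mixture of translates of the $\nu_i$ and one further measure, of weight $\Pr(X\le t)\le\beta$. Translation preserves richness. By \eqref{eq:X} and Lemma \ref{lem:rich}, with probability at least $\beta$ the state at time $t$ is a transient $i$ with $\nu_i$ rich. Integrate over $t\le t_0$, and note that there are at most $|I_R|^s$ possible matrices $\B$.
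\end{proof}

\subsection{Step 4: From states to points of the torus}

In Steps 4 and 5 the dimension $r$ and the vector $u\in\R^r$ are arbitrary. Let $\|F''\|$ be the maximum of the operator norm of the Hessian of $F$.

\begin{definition}
A probability measure $\nu$ on $\T^r$ is \emph{$(u,b)$-invariant} if
\[
\Big|\int u\cdot\nabla F\dd\nu\Big|\le b\,\|F''\|\qquad\text{for every polynomial }F .
\]
\end{definition}

\begin{lemma}\label{lem:measure}
Let $X$ be the absorption time of a chain with $n$ transient states. Suppose that the expected time spent in the transient states $i$ with $|\E_i\,\ee(u_lX)|\ge\beta>0$ for all $l=1,\dots,r$ is at least $m_0>0$. Then there is a $(u,b)$-invariant measure supported on at most $n$ points, where $b$ depends only on $r$, $\beta$ and $m_0$.
\end{lemma}

\begin{proof}
Let $0$ be the absorbing state, $q_{ij}$ the transition rates, $\alpha_i$ the initial probabilities, and $t_i$ the expected time spent in the transient state $i$. Sums over $j$ include $j=0$. Since $(t_i)=-\av\A^{-1}$, every function $y$ on the states satisfies
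\begin{equation}\label{eq:dynkin}
\sum_it_i\sum_{j\ne i}q_{ij}(y_j-y_i)=y_0-\sum_i\alpha_iy_i .
\end{equation}
Define $\varphi_i\in\mathbb C^r$ by $\varphi_{i,l}=\E_i\,\ee(u_lX)$, with $\varphi_{0,l}=1$. Conditioning on the first jump gives
\begin{equation}\label{eq:drift}
\sum_{j\ne i}q_{ij}(\varphi_{j,l}-\varphi_{i,l})=-2\pi\ii\,u_l\varphi_{i,l}.
\end{equation}
Apply \eqref{eq:dynkin} to $y_i=|\varphi_i|^2$, and write $y_j-y_i=|\varphi_j-\varphi_i|^2+2\Re\langle\varphi_j-\varphi_i,\varphi_i\rangle$. By \eqref{eq:drift} the last term contributes nothing, so
\begin{equation}\label{eq:qv}
\sum_it_i\sum_{j\ne i}q_{ij}|\varphi_j-\varphi_i|^2\le r .
\end{equation}

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that is $0$ on $[0,\beta/2]$ and $1$ on $[\beta,\infty)$. For $z\in\mathbb C^r$ put $\Psi(z)=\prod_l\psi(|z_l|)$. Where $\Psi(z)\ne0$, define $\theta(z)\in\T^r$ by $z_l=|z_l|\,\ee(\theta_l(z))$. Let $F$ be a polynomial, which we may take to have mean zero. Then $F$ and $\nabla F$ are bounded by $C\|F''\|$. Therefore $\Phi(z)=\Psi(z)F(\theta(z))$, extended by zero, is smooth, and both $\Phi$ and its Hessian are bounded by $C(r,\beta)\|F''\|$ on the closed unit polydisc.

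The function $\Psi$ is invariant under rotations of the coordinates. Thus Taylor's formula and \eqref{eq:drift} give
\begin{multline*}
\Big|\sum_{j\ne i}q_{ij}\big(\Phi(\varphi_j)-\Phi(\varphi_i)\big)+\Psi(\varphi_i)\,(u\cdot\nabla F)(\theta(\varphi_i))\Big|\\
\le C\|F''\|\sum_{j\ne i}q_{ij}|\varphi_j-\varphi_i|^2 .
\end{multline*}
Multiply by $t_i$ and sum. By \eqref{eq:dynkin} and \eqref{eq:qv},
\[
\Big|\sum_it_i\Psi(\varphi_i)\,(u\cdot\nabla F)(\theta(\varphi_i))\Big|\le C(r,\beta)\|F''\| .
\]
The measure with mass $t_i\Psi(\varphi_i)$ at $\theta(\varphi_i)$ has total mass at least $m_0$. Normalizing it proves the lemma.
\end{proof}

\subsection{Step 5: Counting the points}

\begin{theorem}\label{thm:count}
If a $(u,b)$-invariant measure on $\T^r$ is supported on $n$ points, then $N(u)\le C(r,b)\,n$.
\end{theorem}

\subsubsection{Heuristic argument}

This paragraph only explains the exponent and is not used in the proof. Let $r=2$, and let $u$ have length $H$ and a badly approximable direction. By \eqref{eq:drift} and \eqref{eq:qv}, the chain follows the flow with bounded variance per unit time. Steps of length $\ell$ along the flow produce variance $H\ell$, so the points must be about $1/H$ apart in this direction. Suppose they lie on a closed line of length $q$. Its direction differs from that of $u$ by at least about $q^{-2}$, and its strands are $1/q$ apart. Correcting the direction by jumps between strands produces variance $H/q^3$. So $q$ must be about $H^{1/3}$, and there are about $H^{4/3}$ points. In general there are $r$ critical scales, which play the roles of $H^{1/3}$ and $H$.

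\subsubsection{Formal proof}

For $K=1,2,4,\dots$ let
\[
V_K=\operatorname{span}\{k\in\Z^r:\ |k|\le K,\ |k\cdot u|\le K^2\},
\]
and let $u_K$ be the orthogonal projection of $u$ onto $V_K$. Put $U_K=V_K$ if $|u_K|\le K$, and $U_K=V_K\cap u^\perp$ otherwise. In both cases $|y\cdot u|\le K|y|$ for $y\in U_K$. Let $K_j$ be the least $K$ with $\dim U_K\ge j$. Since $U_K=\R^r$ for $K\ge|u|$, we have $K_1\le\dots\le K_r\le2\max(1,|u|)$.

A \emph{$K$-cube} is a half-open dyadic cube of side $1/K$ in $\T^r$. The next two lemmas are proved in Appendices \ref{app:lattice} and \ref{app:lower}.

\begin{lemma}\label{lem:scales}
$N(u)\le C_rK_1\cdots K_r$.
\end{lemma}

\begin{lemma}\label{lem:sparse}
Let $1\le K'\le K$ be powers of two, and let $\dim U_K\le j<r$. Let $S$ be a union of $K$-cubes, of which every $K'$-cube contains at most $\eta(K/K')^{r-j}$. Then every $(u,\eps)$-invariant measure satisfies $\nu(S)\le C_0(\eta+\eps)$, where $C_0\ge1$ depends only on $r$.
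\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Let $\eta=\eps=1/(4rC_0)$. A $(u,b)$-invariant measure is $(\eps u/b,\eps)$-invariant. By Lemma \ref{lem:N}a we may therefore assume that the given measure $\nu$ is $(u,\eps)$-invariant.

Put $L_0=1$ and $L_j=\max(1,K_j/2)$ for $1\le j\le r$. Let $\mathcal E_r$ be the family of $L_r$-cubes that contain an atom. For $j=r-1,\dots,0$, let $\mathcal E_j$ be the family of $L_j$-cubes that contain more than $\eta(L_{j+1}/L_j)^{r-j}$ members of $\mathcal E_{j+1}$. Write $S_j$ for the union of $\mathcal E_j$.

If $L_{j+1}=L_j$, then $S_j=S_{j+1}$. Otherwise $L_{j+1}<K_{j+1}$, so $\dim U_{L_{j+1}}\le j$, and Lemma \ref{lem:sparse} gives $\nu(S_{j+1}\setminus S_j)\le1/(2r)$. Since $\nu(S_r)=1$, we get $\nu(S_0)\ge1/2$, so $\mathcal E_0$ is not empty. It follows that
\[
n\ge|\mathcal E_r|\ge\prod_{j=0}^{r-1}\eta\Big(\frac{L_{j+1}}{L_j}\Big)^{r-j}=\eta^rL_1\cdots L_r\ge\Big(\frac\eta2\Big)^rK_1\cdots K_r .
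\]
Lemma \ref{lem:scales} completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:exp}}

Let $s=s(P)$. By regularity there is $\eps\in(0,\min P)$ with $s(P-\eps)=s(P+\eps)=s$. Apply Lemma \ref{lem:states} to a representation of $X$ with $\ord f_\delta$ phases. Then apply Lemma \ref{lem:measure} and Theorem \ref{thm:count} in dimension $s$ to the vector $\B\omega/\delta$. For small $\delta$ this gives
\begin{equation}\label{eq:lower}
\ord f_\delta\ge c\min_{\B}N(\B\omega/\delta),
\end{equation}
where $\B$ runs over a fixed finite set of integer $s\times r$ matrices of rank $s$.

If $s=r$, then \eqref{eq:lower} and Lemma \ref{lem:N}a give $\ord f_\delta\ge cN(\omega/\delta)$. Lemma \ref{lem:upper}, with the single term $Q_1=P-\eps$ and $\B_1=\mathbf I$, gives the reverse inequality, because $N(\omega/\delta)\ge c/\delta$. This proves Theorem \ref{thm:main}.

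In general, $P-\eps$ is a sum of nonconstant nonnegative polynomials of dimensions $j_i\le s$. Each of them can be written as $Q_i(\B_i\theta)$, where the $j_i$ rows of $\B_i$ form a basis of the lattice generated by its frequencies. Since $\B_i$ maps $\T^r$ onto $\T^{j_i}$, we have $Q_i\ge0$. For $\omega\in\Omega$, Lemma \ref{lem:N}b evaluates both \eqref{eq:lower} and the bound of Lemma \ref{lem:upper}. As $2j/(j+1)$ increases with $j$, the first claim of Theorem \ref{thm:exp} follows. For $s=1$ both bounds are comparable to $1/\delta$. The case $s=r$ with $\omega$ badly approximable follows from Theorem \ref{thm:main} and Lemma \ref{lem:N}b. \qed

\section{Worked example}

Let $\zeta$ be irrational, and consider the density with seven poles
\[
f_\delta(x)=c_\delta e^{-x}\Big(1+ae^{-\delta x}\big(\cos x+\cos\zeta x+\cos(1+\zeta)x\big)\Big).
\]
Here $\omega=(1,\zeta)/(2\pi)$, $h=0$ and
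\[
P(\theta)=1-\frac{3a}2+\frac a2\,|1+\ee(\theta_1)+\ee(-\theta_2)|^2 .
\]
The standing assumption holds for $0<a<2/3$. If $a\le1/3$, then $s(P)=1$ by \eqref{eq:small}. Conversely, suppose that $s(P)=1$, and group the summands according to the line spanned by their frequencies. Each of the three cosines then forms a group together with a constant, and this constant is at least $a$. Hence $3a\le1$. So $s(P)=2$ for $a>1/3$, and $P$ is regular unless $a=1/3$. Our theorems and Lemma \ref{lem:N} give
\[
\ord f_\delta\asymp
\begin{cases}
\delta^{-1},&0<a<1/3,\\
\delta^{-1}\min\{q\in\Z_{>0}:\operatorname{dist}(q\zeta,\Z)\le\delta q^2\},&1/3<a<2/3 .
\end{cases}
\]
The poles are the same in the two cases.

From now on let $1/3<a<2/3$. For $\zeta=\sqrt2$ the order is comparable to $\delta^{-4/3}$, and monocyclic representations need at least $c\,\delta^{-3/2}$ phases. To see a lattice, take $u=1000\,(1,\sqrt2)$. The orthogonal vectors $k_1=(-7,5)$ and $k_2=202\,(5,7)$ satisfy $|k_j\cdot u|\le|k_j|^2$, so they generate an admissible lattice, of index $14948$. Running one cycle for each of the two frequencies corresponds to the lattice $1000\,\Z\times1415\,\Z$, of index $1415000$.

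For general $\zeta$, let $w$ be its irrationality exponent, the supremum of the $v$ for which $\operatorname{dist}(q\zeta,\Z)\le q^{1-v}$ has infinitely many solutions. Such a solution qualifies in the minimum above when $\delta=q^{-1-v}$. For $v>w$ and small $\delta$, every $q$ that qualifies exceeds $\delta^{-1/(1+v)}$. Therefore
\[
\liminf_{\delta\to0}\frac{\log\ord f_\delta}{\log(1/\delta)}=1+\frac1{1+w}.
\]
The orders of this family thus determine the irrationality exponent of $\zeta$.

Finally, every rank occurs. Let $r\ge2$, $t>0$, and suppose that $t+\prod_{l=1}^r(1+\cos2\pi\theta_l)$ is a sum of nonnegative polynomials of dimension less than $r$. For each summand there is a coordinate axis, say the $l$th, that contains none of its nonzero frequencies. Its mean then equals its mean over the set $\theta_l=1/2$, where the whole sum equals $t$. Adding up gives $1+t\le rt$. So for $0<t<1/(r-1)$ this polynomial, divided by $1+t$, is regular of rank $r$.

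\section{Conclusion}

For the families \eqref{eq:family} with regular $P$, the number of phases depends on how many frequencies the chain must track together, and on the Diophantine properties of these frequencies. When all of them must be tracked together, the construction based on one random walk on a finite subgroup of the torus is optimal up to a constant factor. We have not treated multiple poles on the critical line or the exceptional amplitudes at which the rank jumps. We also do not know whether the exponent in Theorem \ref{thm:mono} is attained.

\appendix

\section{Admissible lattices}\label{app:lattice}

\subsection{Proof of Lemma \ref{lem:scales}}

Since $\dim U_{K_j}\ge j$, we can choose orthonormal vectors $y_j\in U_{K_j}$ one after the other. The space $V_{K_j}$ has a basis of integer vectors $k$ with $|k|\le K_j$ and $|k\cdot u|\le K_j^2$. Expand $r^2K_jy_j$ in this basis and round the coefficients to the nearest integers. This gives $k_j\in\Z^r$ with
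\[
|k_j-r^2K_jy_j|\le rK_j/2,\qquad|k_j\cdot u|\le r^2K_j^2+rK_j^2/2\le2r^2K_j^2 .
\]
Let $k=\sum_jm_jk_j$ with integer $m_j$, and put $\sigma=(\sum_jm_j^2K_j^2)^{1/2}$. Then
\[
|k|\ge r^2\sigma-\frac r2\sum_j|m_j|K_j\ge\frac{r^2\sigma}2,\qquad
|k\cdot u|\le2r^2\sum_j|m_j|K_j^2\le2r^2\sigma^2\le8|k|^2 .
\]
So the vectors $8k_j$ are linearly independent and generate an admissible lattice. Its index is at most $\prod_j8|k_j|\le C_rK_1\cdots K_r$. \qed

\subsection{Proof of Lemma \ref{lem:N}}

a) Let $k_1,\dots,k_r$ be a reduced basis of an admissible lattice of index $N(u)$, with dual basis $v_j$. From $u=\sum_j(k_j\cdot u)v_j$ and $|v_j|\le C/|k_j|$ we get
\begin{equation}\label{eq:basis}
\max_j|k_j|\ge c|u|,\qquad N(u)\ge c\prod_j|k_j| .
\end{equation}
Hence $N(u)\ge c|u|$. If $\Gamma$ is admissible for $u$, then $\lceil t\rceil\Gamma$ is admissible for $tu$. If $\Gamma$ is admissible for $\B u$, then $\B^{T}\Gamma$ is admissible for $u/\|\B^{-1}\|^2$, and its index is $|\det\B|$ times that of $\Gamma$. These two observations give the remaining claims.

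b) The case $r=1$ is clear. Let $r\ge2$, $u=H\xi$, and suppose that $|k\cdot\xi|\ge c|k|^{1-r-\eps}$ for all $k\ne0$, where $\eps\ge0$. Every nonzero vector of an admissible lattice satisfies $|k|^{r+1+\eps}\ge cH$. By \eqref{eq:basis}, $N(u)\ge cH^{1+(r-1)/(r+1+\eps)}$.

For the upper bound put $M=H^{1/(r+1)}$. The convex body $\{y:|y|\le M,\ |y\cdot\xi|\le M^{1-r}\}$ has volume at least $c$. By Minkowski's second theorem \cite{Cas}, its successive minima satisfy $\rho_1\cdots\rho_r\le C$. The assumption on $\xi$ gives $\rho_1M^{1-r}\ge c(\rho_1M)^{1-r-\eps}$, that is, $\rho_1^{r+\eps}\ge cM^{-\eps}$. Thus $\rho_r\le C\rho_1^{1-r}\le CM^\eps$. So there are $r$ independent integer vectors with $|k|\le CM^{1+\eps}$ and $|k\cdot u|\le CM^{2+\eps}$. Hence $V_K=\R^r$, and $\dim U_K\ge r-1$, for some $K\le CM^{1+\eps}$. Lemma \ref{lem:scales} gives $N(u)\le CHM^{(r-1)(1+\eps)}$. Let $\eps\to0$ if $\xi$ is typical, and take $\eps=0$ if $\xi$ is badly approximable.

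c) Let $u=H(1,\zeta)$. Let $k$ be a shortest nonzero integer vector with $|k\cdot u|\le|k|^2$, and put $\ell=|k|$. By \eqref{eq:basis}, $N(u)\ge cH\ell$. For $K\ge\ell$, either $V_K=\R^2$, or $V_K=\R k$ and $|u_K|\le\ell$. In both cases $\dim U_K\ge1$. Thus $K_1\le2\ell$, and $N(u)\le CH\ell$ by Lemma \ref{lem:scales}.

Let $q_0$ be the minimum in the statement, so $q_0\le\lceil\sqrt H\rceil$. The vector $(-p,q_0)$, with $p$ the integer nearest to $q_0\zeta$, shows that $\ell\le Cq_0$. Conversely, write $k=(-p,q)$. For large $H$ we have $q\ne0$, since otherwise $\ell\ge H$. Also $|q\zeta-p|\le\ell^2/H\le C$, so $\ell\asymp|q|$. Hence $|q\zeta-p|\le C_1q^2/H$ for an integer constant $C_1$. The number $C_1|q|$ then qualifies in the minimum, and $q_0\le C_1\ell$. \qed

\section{Proofs for the lower bounds}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:sparse}}

All constants here depend only on $r$. Write $U=U_K$ and $V=V_K$. Decreasing $j$ weakens the assumption on $S$, so we may take $j=\dim U$. We construct a polynomial $\chi\ge\mathbf 1_S$ and average it twice. Each averaging changes its integral by at most $C\eps$, and the result is at most $C\eta$ everywhere.

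\medskip\noindent\emph{The majorant.}
Let $\Lambda$ be the linear map that multiplies by $K'$ on $U$ and by $K$ on $U^\perp$. Fix a Schwartz function $\psi\ge0$ on $\R^r$ that is at least $1$ on the ball of radius $1+\sqrt r$ and whose Fourier transform is supported in the unit ball. A multiple of the squared Fourier transform of a narrow even bump has these properties.

Let $Z\subset\R^r$ be the periodic set of the centres of the cubes of $S$. Let $Z'\subset Z$ be a maximal union of $\Z^r$-orbits such that $|\Lambda(z-z')|\ge1$ for distinct $z,z'\in Z'$. A single orbit has this property. By maximality, every $z\in Z$ satisfies $|\Lambda(z-z')|<1$ for some $z'\in Z'$. Therefore
\[
\chi(\theta)=\sum_{z\in Z'}\psi(\Lambda(\theta-z))
\]
is nonnegative and at least $1$ on $S$. By Poisson summation, $\chi$ is a polynomial with frequencies $|k|\le K$. Since the points $\Lambda z$ are $1$-separated, the directional derivatives satisfy
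\begin{equation}\label{eq:der}
|\partial_a\chi|\le C|\Lambda a|,\qquad|\partial_a\partial_b\chi|\le C|\Lambda a|\,|\Lambda b|\qquad(a,b\in\R^r).
\end{equation}
Put $\ell=1/K'$. We claim that for every $\theta$,
\begin{equation}\label{eq:disc}
\int_{y\in U^\perp,\ |y|\le2\ell}\chi(\theta+y)\dd y\le C\eta\,\ell^{\,r-j}.
\end{equation}
Indeed, let $w=\Lambda(\theta+y-z)$ with $|y|\le2\ell$. Then $1+K'|\theta-z|\le3(1+|w|)$, so
\[
\psi(w)\le C(1+K'|\theta-z|)^{-r-1}(1+|w|)^{-r-1}.
\]
The integral of the last factor over $y\in U^\perp$ is at most $CK^{j-r}$. By the assumption on $S$, the sum of $(1+K'|\theta-z|)^{-r-1}$ over $z\in Z$ is at most $C\eta(K/K')^{r-j}$. This proves \eqref{eq:disc}.

\medskip\noindent\emph{The first averaging.}
The space $V$ is spanned by integer vectors, so $V^\perp$ determines a subtorus. Let $\bar\chi$ be the average of the translates of $\chi$ over it. Then $\bar\chi$ is the part of $\chi$ with frequencies in $V$. It is nonnegative, constant along $V^\perp$, and satisfies \eqref{eq:der} and \eqref{eq:disc}. By the definition of $V$, every frequency of $\chi-\bar\chi$ has $|k\cdot u|>K^2$. The polynomial
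\[
F_1(\theta)=\sum_{k\notin V,\ |k|\le K}\frac{\hat\chi(k)}{2\pi\ii\,k\cdot u}\,\ee(k\cdot\theta)
\]
satisfies $u\cdot\nabla F_1=\chi-\bar\chi$.

Bohr's inequality \cite{Bohr} states that a finite sum $p(t)=\sum_mc_m\ee(\xi_mt)$ with real $\xi_m$ and $|\xi_m|\ge\Xi>0$ satisfies $\sup_\R|p|\le\sup_\R|p'|/(4\Xi)$. Apply it to $p(t)=\partial_a\partial_bF_1(\theta+tu)$, with unit vectors $a,b$ and $\Xi=K^2$. By \eqref{eq:der} we have $|p'|\le CK^2$, so $\|F_1''\|\le C$. Invariance now gives
\[
\nu(S)\le\int\chi\dd\nu\le\int\bar\chi\dd\nu+C\eps .
\]
If $U=V$, then $\bar\chi$ is constant along $U^\perp$. In that case \eqref{eq:disc} gives $\bar\chi\le C\eta$, and the proof is complete.

\medskip\noindent\emph{The second averaging.}
Otherwise $|u_K|>K$ and $U^\perp=V^\perp\oplus\R v$, where $v=u_K/|u_K|$. Define the polynomials
\[
\tilde\chi(\theta)=\frac1\ell\int_0^\ell\bar\chi(\theta+tv)\dd t,\qquad
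F_2(\theta)=-\frac1{|u_K|}\int_0^\ell\Big(1-\frac t\ell\Big)\bar\chi(\theta+tv)\dd t .
\]
Integration by parts gives $\partial_vF_2=(\bar\chi-\tilde\chi)/|u_K|$. As $F_2$ is constant along $V^\perp$, it follows that $u\cdot\nabla F_2=\bar\chi-\tilde\chi$.

We bound the Hessian of $F_2$ along the orthogonal decomposition $V^\perp\oplus\R v\oplus U$. Derivatives along $V^\perp$ vanish. For any unit vector $a$, the formula for $\partial_vF_2$ and \eqref{eq:der} give $|\partial_a\partial_vF_2|\le CK/|u_K|\le C$. For unit vectors $a,b\in U$, \eqref{eq:der} gives $|\partial_a\partial_bF_2|\le C\ell K'^2/|u_K|\le C$. Hence $\|F_2''\|\le C$, and $\int\bar\chi\dd\nu\le\int\tilde\chi\dd\nu+C\eps$.

Finally, $\tilde\chi(\theta)$ is the average of $\bar\chi(\theta+\cdot)$ over the cylinder $\{tv+y:0\le t\le\ell,\ y\in V^\perp,\ |y|\le\ell\}$. This cylinder lies in the domain of \eqref{eq:disc} and has volume at least $c\,\ell^{\,r-j}$. So $\tilde\chi\le C\eta$. \qed

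\subsection{Proof of Theorem \ref{thm:mono}}

Suppose that $f_\delta$ has a monocyclic representation with $n$ phases. Let $X$ be the variable of Step 3, with $s=r$. The transformations of Lemma \ref{lem:ord} that lead from $f_\delta$ to the density of $X$ delete unreachable states, keep the remaining transition graph, and keep equal diagonal entries equal. So $X$ has a monocyclic representation with at most $n$ phases.

Condition on the initial state and on the first feedback decision. This writes the law of $X$ as a finite mixture. Each component is a sum of independent passage times through blocks entered at their first phase, and these blocks have total length at most $2n$. By \eqref{eq:X} and Lemma \ref{lem:rich}, the components for which the law of $uX$ is rich have weight at least $2\beta$. One of them has mean at least $t_0/2$, since otherwise Markov's inequality would give $\Pr(X\le t_0)>\beta$. Dividing this component by $\delta$, we obtain a sum $Y$ of independent block passage times with
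\begin{equation}\label{eq:Y}
\E Y\ge c/\delta,\qquad|\E\,\ee(\xi_lY)|\ge\beta\quad(l=1,\dots,r).
\end{equation}
Here $\xi=\B\omega$ for one of finitely many nonsingular integer matrices $\B$, so $\xi$ is badly approximable.

Consider one block $(b,\sigma,z)$ of $Y$. One round has mean $L=b/\sigma$, and the passage time $W$ has mean $m=L/(1-z)$. Define
\[
\Delta=\sum_{l=1}^r\big(|\E\,\ee(\xi_lW)|^{-2}-1\big),\qquad y=\sqrt{b\Delta}.
\]
By \eqref{eq:Y} and independence, the sum of $\Delta$ over all blocks is at most $r\beta^{-2}$. By the Cauchy--Schwarz inequality, the sum of $y$ is at most $C\sqrt n$. We show that
\begin{equation}\label{eq:block}
m\le C\big(y+y^{2r/(2r-1)}\big).
\end{equation}
Summing \eqref{eq:block} over the blocks gives $c/\delta\le Cn^{r/(2r-1)}$, which is the theorem.

Write $(1-2\pi\ii\,\xi_l/\sigma)^b=\rho\,\ee(-\gamma)$, where $\rho^2=(1+4\pi^2\xi_l^2/\sigma^2)^b$ and $2\pi\gamma=b\arctan(2\pi\xi_l/\sigma)$. Then $\E\,\ee(\xi_lW)=(1-z)/(\rho\,\ee(-\gamma)-z)$. Since $\rho\ge1$,
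\[
\Delta\ge\frac{(\rho-z)^2+4\rho z\sin^2\pi\gamma}{(1-z)^2}-1\ge\frac{\rho^2-1}{1-z}+\frac{4z\sin^2\pi\gamma}{(1-z)^2}.
\]
The first term and Bernoulli's inequality give $b/\sigma^2\le C(1-z)\Delta$, which is the same as
\begin{equation}\label{eq:mL}
mL\le Cy^2 .
\end{equation}
If $z<1/2$, then $m\le2L$, and so $m\le Cy$.

Now let $z\ge1/2$. The second term gives $\operatorname{dist}(\gamma,\Z)\le C(1-z)\sqrt\Delta$. Since $|\arctan t-t|\le t^2$ and $\Delta\le C$, we also have $|\gamma-L\xi_l|\le Cb/\sigma^2\le C(1-z)\sqrt\Delta$. This holds for every $l$, so the integer vector $p$ nearest to $L\xi$ satisfies
\[
|L\xi-p|\le CL\sqrt\Delta/m .
\]
If $p=0$, then $m\le C\sqrt\Delta\le Cy$. If $p\ne0$, Siegel's lemma provides a nonzero $k\in\Z^r$ with $k\cdot p=0$ and $|k|\le C|p|^{1/(r-1)}$. As $|p|\le2L|\xi|$, we have $|k|\le CL^{1/(r-1)}$. Then
\[
cL|k|^{1-r}\le L|k\cdot\xi|=|k\cdot(L\xi-p)|\le CL|k|/m ,
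\]
so $m\le C|k|^r\le CL^{r/(r-1)}$. Together with \eqref{eq:mL} this gives $m^{2-1/r}\le CmL\le Cy^2$. Thus \eqref{eq:block} holds in all cases. \qed

\section{Unequal damping rates}\label{app:unequal}

\begin{theorem}
Let $\gamma_k=\gamma_{-k}>0$, and suppose that
\[
G(t,\theta)=1+\sum_{k\ne0}\hat P(k)e^{-\gamma_kt}\ee(k\cdot\theta)
\]
is positive on $[0,\infty)\times\T^r$. Then Theorems \ref{thm:main} and \ref{thm:mono} also hold with $g_\delta(x)=G(\delta x,\omega x)+h(x)$ in \eqref{eq:family}.
\end{theorem}

\begin{proof}
Since $G\to1$ uniformly as $t\to\infty$, we have $\inf G>0$, and $g_\delta>0$ for small $\delta$. In Step 3 the factor $\kappa/(\kappa+1)$ becomes $\kappa/(\kappa+\gamma_k)$. So \eqref{eq:X} still holds for large $\kappa$, and both lower bounds follow as before.

For the upper bound take $0<\eps<\inf G$ and follow Step 2, with $\delta\gamma_k$ in place of $\delta$ in $\hat E_\delta(k)$. In the decomposition of $\D^mg_\delta$ the third term is unchanged. The second still has order $O(1/\delta)$, because \eqref{eq:small} treats each frequency separately. The first is now $G(\delta x,\omega(x+\tau))-\eps$.

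Choose $\gamma>0$ smaller than all the $\gamma_k$ that occur, and so small that $\tilde G=1-\eps+e^{\gamma t}(G-1)$ has a positive infimum. Let $\D$ now act on the variable $t$. As in Step 2, and uniformly in $\theta$, we can choose new values of $m$ and $\mu$ such that $\D^l\tilde G(0,\theta)>0$ for $l<m$, and
\[
\D^m\tilde G=1-\eps+\sum_{k\ne0}a_ke^{(\gamma-\gamma_k)t}\ee(k\cdot\theta),\qquad\sum_{k\ne0}|a_k|<1-\eps .
\]
This function is the sum of $1-\eps-\sum_k|a_k|e^{(\gamma-\gamma_k)t}$, which has finite order by Theorem \ref{thm:oc}, and of the products $e^{(\gamma-\gamma_k)t}\big(|a_k|+\Re(a_k\ee(k\cdot\theta))\big)$. Applying \eqref{eq:erlang} $m$ times, we obtain a finite sum $\tilde G(t,\theta)=\sum_ih_i(t)Q_i(\theta)$, where the $h_i$ have finite order and the $Q_i$ are nonnegative polynomials. Taking means over $\theta$ gives $\sum_ih_i(t)\hat Q_i(0)=1-\eps$. Hence
\[
G(t,\theta)-\eps=\sum_ih_i(t)\,Q_i^{(\gamma t)}(\theta).
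\]
By Lemmas \ref{lem:ord}, \ref{lem:walk} and \ref{lem:N}a, the first term has order at most $CN(\omega/(\gamma\delta))\le CN(\omega/\delta)$.
\end{proof}

\end{document}
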